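# On Ascending Vickrey Auctions: An Elementary Proof for the Primal-Dual Auction

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Vries, Schummer and Vohra (2007) showed that, with integer valuations and truthful bidding, their primal-dual auction ends at an efficient assignment, and that it charges Vickrey–Clarke–Groves (VCG) payments when coalition values are submodular. We give a short, self-contained proof. It uses no linear programming and never follows an assignment from one round to the next. Efficiency and both bounds on a bidder's payoff are three instances of one inequality.

Without submodularity, the same proof places each bidder's payoff between his smallest marginal contribution to a coalition and his VCG payoff. Each bound is attained by some run of the auction. This identifies exactly when every run yields VCG payments.

**Keywords:** Vickrey auctions, combinatorial auctions, ascending auctions, submodularity

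## 1 Introduction

An English auction finds the second-highest valuation by raising a price only while bidders compete for the object. With several heterogeneous objects, it is less clear whose prices should rise. De Vries, Schummer and Vohra (2007), extending an idea of Demange et al. (1986), raise the personalized bundle prices of a *minimally undersupplied* set of bidders. This is a set that a revenue-maximizing seller cannot satisfy, although she could if any one member were left out.

Their main theorem concerns truthful bidders with integer valuations. It says that this primal-dual (PD) auction always stops at an efficient assignment. It also says that, if coalition values are submodular, the auction charges Vickrey–Clarke–Groves (VCG) payments, whichever minimally undersupplied sets are chosen.[^1] We reprove this statement in full.

### Earlier Arguments

Two ideas in our proof are well known. First, market-clearing prices support efficient assignments and give no bidder more than his VCG payoff (Bikhchandani and Ostroy, 2002). Second, if a bidder's surplus is below his marginal contribution to the provisional winners, then the seller gains by including him. Ausubel and Milgrom (2002) use the second idea to show that, under submodularity and with negligible increments, their proxy auction reaches VCG payoffs.

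With unit increments, that argument alone lets a bidder's surplus fall one unit too far. De Vries et al. exclude this by working across two rounds. They take an integral optimum of a restricted primal program, show that it still maximizes revenue after prices change, and obtain a contradiction at the new prices. Efficiency and the upper bound on payoffs come separately, from linear programming duality.

Theirs is the simplest complete proof that we know of. Mishra and Parkes (2007) and Lamy (2012) study related auctions that discount the final prices, and Lahaie and Lubin (2025) extend the linear programming approach.

### A Direct Approach

We compare coalitions *before* prices change, and examine the case of equality. Let $V(T)$ be the value of a coalition $T$, and let $\pi(T)$ be its members' total surplus at current prices. If the seller can maximize revenue by serving the coalition $M$, then for every $T$,

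$$V(T)-\pi(T)\le V(M)-\pi(M),\qquad\text{strictly if $T$ is undersupplied.}$$

The proof is one line of inequalities (Lemma 2). Strictness supplies the missing unit, so nothing needs to be known about how the seller's optimal assignments evolve. The same line also replaces the duality arguments, as Table 1 shows.

| Step | De Vries et al. (2007) | This paper |
|---|---|---|
| The auction is well defined | A restricted primal optimum is carried into the next round | Undemanded bundles are free |
| Efficiency | Complementary slackness | $M=N$, $T=N$ |
| Upper bound on payoffs | Sensitivity of the linear program | $M=N$, $T=N\setminus j$ |
| Lower bound on payoffs | Contradiction across two rounds | $T=M\cup j$, in one round |

Table 1: The two proofs compared. Here $N$ is the set of all bidders.

Sections 2 and 3 describe the model and the auction. The whole proof consists of Lemmas 1 and 2 and Theorems 1 and 2, and it invokes no outside result. Sections 4.1 and 4.2 show that the resulting bounds are sharp; the main theorem does not depend on them.

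## 2 The Allocation Problem

Let $N$ be a finite set of bidders and $G$ a finite set of objects. Bidder $j$ has a non-decreasing valuation $v_j\colon 2^G\to\mathbb N_0$ with $v_j(\emptyset)=0$. His payoff is the value of his bundle minus his payment. An *assignment* $\mu=(\mu_j)_{j\in N}$ is a list of pairwise disjoint bundles, and it may leave objects unsold.

The value of a coalition $M\subseteq N$, and the marginal contribution to it of a bidder $j\notin M$, are

$$V(M)=\max_\mu\sum_{i\in M}v_i(\mu_i),\qquad \Delta_j(M)=V(M\cup j)-V(M).$$

An assignment is *efficient* if its total value is $V(N)$. At an efficient assignment, the *VCG payments* are those that leave each bidder $j$ with the payoff $\Delta_j(N\setminus j)$. The function $V$ is *submodular* if $\Delta_j(M)\ge\Delta_j(M')$ whenever $M\subseteq M'\subseteq N\setminus j$.

## 3 The Primal-Dual Auction

Bidder $j$ faces a price $p_j(S)$ for each bundle $S$. His *surplus* and his *demand*, which he reports truthfully, are

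$$\pi_j=\max_{S\subseteq G}\,[v_j(S)-p_j(S)],\qquad D_j=\arg\max_{S\subseteq G}\,[v_j(S)-p_j(S)].$$

Thus

$$v_j(S)-\pi_j\le p_j(S),\quad\text{with equality if and only if } S\in D_j. \tag{1}$$

Write $\pi(M)=\sum_{j\in M}\pi_j$, and let $p(\mu)=\sum_{j\in N}p_j(\mu_j)$ be the revenue from $\mu$. Let $\Gamma^*$ consist of those $\mu$ that maximize revenue over all assignments and have $\mu_j\in D_j\cup\{\emptyset\}$ for every $j$. We say that $\mu$ *satisfies* $j$ if $\mu_j\in D_j$.

**Definition 1** A set $K\subseteq N$ is **undersupplied** if no $\mu\in\Gamma^*$ satisfies all of its members. It is **minimally undersupplied** if, in addition, no proper subset is undersupplied.

**Definition 2** A **PD auction** starts with all prices at zero and repeats the following round.

1. If $N$ is undersupplied, choose any minimally undersupplied set $K$. Raise $p_j(S)$ by one for every $j\in K$ and $S\in D_j$.
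2. Otherwise, choose any $\mu\in\Gamma^*$ that satisfies all bidders, charge each $j$ the price $p_j(\mu_j)$, and stop.

A bidder's payoff is therefore his surplus in the final round.

### 3.1 Running the Auction

We need only the following facts about price changes. That demanded bundles stay demanded, so that all other bundles are free, was already observed by de Vries et al.

**Lemma 1** *In every round, $p_j(S)=0$ whenever $S=\emptyset$ or $S\notin D_j$, and $\Gamma^*\neq\emptyset$. A price increase lowers $\pi_j$ by exactly one for each $j\in K$. The auction stops after finitely many rounds.*

**Proof** Empty and undemanded bundles are free at the start; suppose that they are free in the current round. Withdrawing the undemanded bundles from a revenue-maximizing assignment then costs nothing, so $\Gamma^*\ne\emptyset$. Hence any chosen $K$ is non-empty.

A bidder who demands $\emptyset$ is satisfied by every $\mu\in\Gamma^*$, so by minimality he is not in $K$. Thus $\emptyset$ stays free. For $j\in K$, each demanded bundle yields $\pi_j-1$ after the increase, and by integrality no other bundle yields more. So his surplus falls by one and his demanded bundles stay demanded. Undemanded bundles are therefore free in the next round as well.

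Finally, $\pi(N)$ falls by at least one with each increase, and it stays non-negative because $\emptyset$ is free. ∎

### 3.2 Agreement with the Original Definition

De Vries et al. state their rules through a linear program, but the auction is the same. For a set $K$ of *active* bidders (those with $\pi_j>0$), their program chooses a lottery over $\Gamma^*$ to minimize the expected number of unsatisfied members of $K$. They call $K$ undersupplied if the minimum is positive, and they continue while the program is feasible and the set of active bidders is undersupplied.

At the prices described in Lemma 1, $\Gamma^*$ is non-empty. Inactive bidders demand $\emptyset$, so every $\mu\in\Gamma^*$ satisfies them, and including them in a set does not affect whether it is undersupplied. The program is thus feasible, and its minimum is zero exactly when a single $\mu\in\Gamma^*$ satisfies all of $K$. By induction, the two definitions allow the same price paths.[^2]

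## 4 VCG Payments and Submodularity

Say that $\mu\in\Gamma^*$ **serves** $M$ if it satisfies every member of $M$ and gives $\emptyset$ to everyone else. By the definition of $\Gamma^*$, each $\mu\in\Gamma^*$ serves the set of all bidders whom it satisfies.

**Lemma 2** *In any round, if $\mu\in\Gamma^*$ serves $M$, then for every $T\subseteq N$,*

$$V(T)-\pi(T)\;\le\;\sum_{j\in M}v_j(\mu_j)-\pi(M)\;\le\;V(M)-\pi(M). \tag{2}$$

*The first inequality is strict if $T$ is undersupplied.*

**Proof** The second inequality holds by the definition of $V$. For the first, let $\nu$ be an assignment that attains $V(T)$ and gives $\emptyset$ to the bidders outside $T$. By (1), and because $\mu$ maximizes revenue,

$$V(T)-\pi(T)=\sum_{j\in T}[v_j(\nu_j)-\pi_j]\;\le\;p(\nu)\;\le\;p(\mu)=\sum_{j\in M}[v_j(\mu_j)-\pi_j].$$

If equality holds throughout, then $\nu$ satisfies every member of $T$ and maximizes revenue. In that case $\nu\in\Gamma^*$, and $T$ is not undersupplied. ∎

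Three choices of $T$ now describe the outcome. Submodularity is not yet assumed.

**Theorem 1** *For any valuations as in Section 2, every PD auction stops after finitely many rounds at an efficient assignment. The payoff $\pi_j^*$ of each bidder $j$ obeys*

$$\min_{M\subseteq N\setminus j}\Delta_j(M)\;\le\;\pi_j^*\;\le\;\Delta_j(N\setminus j). \tag{3}$$

**Proof** The auction stops by Lemma 1, and its final assignment serves $N$. Taking $T=N$ in (2) shows that this assignment is efficient. Taking $T=N\setminus j$ gives the upper bound.

If $j$'s prices never rise, then $\pi_j^*=\max_S v_j(S)=\Delta_j(\emptyset)$. Otherwise consider the last round in which $j\in K$, just before the increase. By minimality, some $\mu\in\Gamma^*$ satisfies all of $K\setminus j$. Let $M$ be the set of all bidders whom it satisfies. Since $K$ is undersupplied, $j\notin M$, and $T=M\cup j\supseteq K$ is undersupplied too. The strict form of (2) reads

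$$\Delta_j(M)<\pi_j .$$

Both sides are integers, so $\pi_j^*=\pi_j-1\ge\Delta_j(M)$. ∎

**Theorem 2 (de Vries, Schummer and Vohra, 2007)** *If, in addition, $V$ is submodular, then every PD auction charges VCG payments, whichever minimally undersupplied sets it chooses.*

**Proof** By submodularity, the minimum in (3) is attained at $M=N\setminus j$. The two bounds coincide. ∎

### 4.1 Sharpness of the Bounds

Neither bound in (3) can be improved, for any bidder at any valuation profile. Part (b) below is Theorem 5 of de Vries et al. We have not seen part (a) or Corollary 1 stated elsewhere.

**Theorem 3** *Fix valuations as in Section 2 and a bidder $j$.*

*(a) Some PD auction gives $j$ the lower bound in (3).*

*(b) Any PD auction that leaves $j$ out of $K$ whenever possible gives him the upper bound.*

**Proof** (a) Let $L\subseteq N\setminus j$ minimize $\Delta_j$. Choose $K\subseteq L\cup j$ for as long as $L\cup j$ is undersupplied. When this phase ends, some $\mu\in\Gamma^*$ satisfies all of $L\cup j$. The other bidders still face zero prices, so withdrawing their bundles leaves an assignment in $\Gamma^*$ that serves $L\cup j$. Now (2), with $M=L\cup j$ and $T=L$, gives $\pi_j\le\Delta_j(L)$. Complete the auction in any way. Surplus never rises, so $\pi_j^*=\Delta_j(L)$ by (3).

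(b) If $j$'s prices never rise, then $\pi_j^*=V(\{j\})\ge\Delta_j(N\setminus j)$, since $V(N)\le V(N\setminus j)+V(\{j\})$. Otherwise consider the last round in which $j\in K$. The set $N\setminus j$ is not undersupplied, or it would contain a choice of $K$ that omits $j$. In the proof of Theorem 1 we may therefore take $\mu$ to satisfy all of $N\setminus j$. Then $M=N\setminus j$, and again $\pi_j^*\ge\Delta_j(N\setminus j)$. In both cases (3) gives equality. ∎

Theorems 1 and 3(a) together give the exact condition for the conclusion of Theorem 2.

**Corollary 1** *For valuations as in Section 2, every PD auction charges VCG payments if and only if*

$$\Delta_j(M)\ge\Delta_j(N\setminus j)\qquad\text{for all } j\in N \text{ and } M\subseteq N\setminus j. \tag{4}$$

### 4.2 An Example

Submodularity implies (4). Removing bidders one at a time shows that (4) in turn implies the *agents are substitutes* condition of Bikhchandani and Ostroy (2002),

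$$V(N)-V(N\setminus M)\ge\sum_{j\in M}\Delta_j(N\setminus j)\qquad\text{for all } M\subseteq N.$$

The valuations in Table 2 show that neither implication can be reversed.

| Bidder | $a$ | $b$ | $ab$ |
|---|---|---|---|
| 1 | 1 | 0 | 1 |
| 2 | 0 | 1 | 1 |
| 3 | 0 | 0 | 1 |
| 4 | 0 | 0 | 3 |
| 5 | 0 | 1 | 1 |

Table 2: Valuations for two objects.

First let $N=\{1,2,3,4\}$. Bidder 4 has VCG payoff one, and he adds at least one to every coalition. The other VCG payoffs are zero, so (4) holds. Yet $V$ is not submodular, since $\Delta_1(\{3\})=0<1=\Delta_1(\{2,3\})$.

Next let $N=\{1,2,3,5\}$. Only Bidder 1 has a positive VCG payoff, equal to one, so agents are substitutes by the monotonicity of $V$. But $\Delta_1(\{3\})=0$, so (4) fails. Indeed, choosing $K=\{1,3\}$ in the first round already takes Bidder 1's surplus to zero. De Vries et al. report, in their footnote 13, that examples of this second kind exist.

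## 5 Conclusion

A PD auction raises a bidder's prices only when his surplus strictly exceeds his marginal contribution to some coalition. It stops only when his surplus is at most his marginal contribution to all the other bidders. With integer valuations and submodular coalition values, these two facts determine his payoff.

Because no assignment has to stay optimal after a price change, the bidders in $K$ need not have their prices raised together. The proofs of Theorems 1 and 2 apply equally if each increase goes to any non-empty set of bidders, each of whom lies in some minimally undersupplied set. The auctioneer may thus treat one such bidder at a time, or all of them at once.

[^1]: These are their Corollary 1 and Theorem 4. We follow the numbering of the manuscript dated August 23, 2005. Their separate results on incentives and on impossibility are not treated here.

[^2]: Their Definition 4 ends by selecting an assignment from $\Gamma^*$. As their complementary slackness conditions require, this must be one that satisfies all bidders. With one object and values 2 and 1, for example, the final $\Gamma^*$ also contains the inefficient sale to the second bidder.
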